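# BAYESIAN BALANCED LEAST SQUARES: SHARP WORST-CASE THRESHOLDS FOR POSTERIOR SAMPLING IN GAUSSIAN LINEAR SYSTEMS WITH NOISY INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies Bayesian estimation of a linear system with $m$ noisy inputs and $n$ outputs. We assume Gaussian noises with known covariances and a zero-mean Gaussian prior that is isotropic across the whitened inputs. Let $\mu$ be the multiplicity of the smallest eigenvalue of the whitened pilot covariance. Suppose that there are at least $2m$ samples, and that $\mu\ge n$ for complex signals or $\mu\ge n+1$ for real signals. We show that the posterior then has a log-concave marginal in the variables of balanced least squares (BLS). For all observations, this yields approximate posterior samples, evidence and minimum mean square error estimates in polynomially many arithmetic operations.

Neither bound on $\mu$ can be lowered unless NP = RP, even for white pilots. In the worst case over sufficient statistics, with the sample size written in binary, both maximum likelihood (ML) estimation and posterior sampling are NP-hard for $m=n-1$. For real systems with $m=n$, sampling remains NP-hard although the ML problem is convex.

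**Index Terms**— Balanced Least Squares (BLS), Errors in Variables (EIV), Minimum Mean Square Error (MMSE), Log-Concave Sampling, Computational Complexity.

## 1. INTRODUCTION

When the inputs of a linear system are noisy, the unknown response determines both the mean and the covariance of the output, and the likelihood is not concave. For scalar outputs, the ML estimate can nevertheless be computed efficiently [2–4]. For vector outputs, Vía and Santamaría [1] proposed a semidefinite relaxation called BLS. They stated, with the proof deferred, that it is almost surely tight when the smallest eigenvalue of the whitened pilot covariance has multiplicity $\mu\ge n$.

Two questions remain. The first is whether this condition reflects a limit of the relaxation or of all efficient algorithms. The second concerns the best estimator. The experiments in [1] draw a Gaussian channel and measure the squared error, and the optimal estimator for that experiment is the posterior mean. It requires integrating a non-log-concave function of $mn$ unknowns. To our knowledge, no polynomial-time method was available.

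This paper addresses both questions. For input-isotropic Gaussian priors and at least $2m$ samples, we show that the hidden convexity of BLS extends from maximization to integration. The extension requires $\mu\ge n$ in the complex case and $\mu\ge n+1$ in the real case, and it holds at every signal-to-noise ratio. We then prove worst-case hardness of sampling one step below each threshold, and of ML estimation for $\mu=n-1$. Our proofs do not use the unproved lemmas of [1].

We work over $\mathbb F=\mathbb R$, with $\beta=1$, or $\mathbb F=\mathbb C$, with $\beta=2$. The conjugate transpose is $A^*$, the Euclidean or Frobenius norm is $\|\cdot\|$, and $\succeq$ is the semidefinite order. The standard basis vectors are $e_i$. A *frame* is a matrix with orthonormal columns, and TV stands for total variation distance.

## 2. PROBLEM FORMULATION AND PREVIOUS WORKS

We observe
$$y_i=H^*(x_i+u_i)+v_i,\qquad i=1,\dots,N,$$
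where the pilots $x_i\in\mathbb F^m$ are known and $H\in\mathbb F^{m\times n}$ is unknown. The noises are independent, zero-mean and Gaussian (circular if $\mathbb F=\mathbb C$), with known covariances $C_u,C_v\succ0$. Whitening replaces $H$ by $C_u^{1/2}HC_v^{-1/2}$, so we take $C_u=I$ and $C_v=I$.

Let $Y$ collect the outputs, put $R_{x,y}=\frac1N\sum_i x_iy_i^*$, and define $R_x,R_y$ in the same way. The likelihood is $p(Y|H)=(\beta/2\pi)^{\beta Nn/2}e^{-\beta Nf(H)/2}$, where $\Omega=(I+H^*H)^{-1}$ and
$$f(H)=\operatorname{tr}(R_y\Omega)-2\operatorname{Re}\operatorname{tr}(R_{x,y}^*H\Omega)+\operatorname{tr}(R_xH\Omega H^*)-\log\det\Omega.\tag{1}$$
The prior on the whitened channel is
$$p(H)\propto\exp\left(-\tfrac\beta2\operatorname{tr}(H\Gamma H^*)\right),\qquad\Gamma\succ0.\tag{2}$$
For white input noise, this covers i.i.d. Gaussian channels and arbitrary correlation at the output side.

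An instance consists of $(R_x,R_{x,y},R_y,\Gamma,N)$. We let $K\ge2$ bound $N$ and the norms of these matrices. The smallest eigenvalue of $R_x$ is $\rho$, and its multiplicity is $\mu$. White pilots have $\mu=m$.

For scalar outputs, the posterior mode was studied in [5]. The vector problem is a Gaussian version of blind matrix calibration, which has been analyzed by non-rigorous mean-field methods [6, 7]. The closest hardness result is due to Shu [8], who proved that the unbalanced Procrustes problem is NP-hard for real $n\times(n-1)$ frames. The second derivative of the trace of a matrix square root drives both his reduction and ours. Sampling a matrix distribution through a log-concave image was used in [9] for Harish-Chandra–Itzykson–Zuber densities.

### 2.1. Balanced Least Squares (BLS)

BLS [1] expresses (1) through the orthogonal projector onto the columns of $[I\ \ H^*]^*$, and then drops the rank constraint. The first block column of this projector consists of $\Omega$ and $\Theta=H\Omega$, which satisfy $\Theta^*\Theta=\Omega-\Omega^2$.

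For $R_x=I$, put $T=I-\Omega$. Minimizing $f(UH)$ over unitary $U$ gives
$$F(T)=\operatorname{tr}R_y-\operatorname{tr}\big((R_y-I)T\big)-\log\det(I-T)-2\operatorname{tr}\big[R_{x,y}(T-T^2)R_{x,y}^*\big]^{1/2}.\tag{3}$$
This function is convex on $0\preceq T\prec I$, because $T-T^2$ is matrix concave and $A\mapsto\operatorname{tr}A^{1/2}$ is concave and nondecreasing. ML estimation minimizes $F$ subject to $\operatorname{rank}T\le m$. It is therefore a convex problem when $m\ge n$.

## 3. BAYESIAN BALANCED LEAST SQUARES

### 3.1. Reduction to an Integral over a Convex Set

Assume $\mu\ge n$. Rotate the inputs so that $R_x=\rho I+\operatorname{diag}(0_\mu,R_2)$ with $R_2\succeq0$, which leaves (2) unchanged. Split the rows of $H$, $\Theta$ and $R_{x,y}$ accordingly into $(H_1,H_2)$, $(\Theta_1,\Theta_2)$ and $(R_{1,y},R_{2,y})$. Almost surely,
$$\Theta_1=OZ^{1/2},\qquad Z=\Omega-\Omega^2-\Theta_2^*\Theta_2\succ0,$$
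where $O$ is a $\mu\times n$ frame. The triple $(\Omega,\Theta_2,O)$ determines $H=\Theta\Omega^{-1}$.

Let $\kappa=\frac\beta2(\mu-n+1)-1$ and $P=H_1^*H_1=\Omega^{-1}Z\Omega^{-1}$. The polar decomposition gives $dH_1=c\,(\det P)^\kappa\,dP\,dO$, where $c$ is the Wishart constant and $dO$ is the uniform law [12, Ch. 3]. Here we use that the polar factors of $H_1$ and $\Theta_1$ differ by a unitary matrix depending only on $(\Omega,\Theta_2)$.

For fixed $H_2$ we have $dP=(\det\Omega)^{-\beta(n-1)-2}d\Omega$. For fixed $\Omega$ we have $dH_2=(\det\Omega)^{-\beta(m-\mu)}d\Theta_2$. Hence
$$dH=c\,(\det\Omega)^{-\beta m}(\det Z)^\kappa\,d\Omega\,d\Theta_2\,dO.$$

By (1), the conditional posterior density of $O$ is proportional to
$$\exp\big(\operatorname{Re}\operatorname{tr}(G^*O)\big),\qquad G=\beta NR_{1,y}Z^{1/2}.\tag{4}$$
Its integral is $\mathcal B_\mu(GG^*)$, where
$$\mathcal B_\mu(A)=\mathbb E\exp\big(\operatorname{Re}\operatorname{tr}(A^{1/2}U)\big),\qquad A\succeq0,$$
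and $U$ is a uniform $\mu\times\mu$ frame. This is the Bessel function of matrix argument, and we pad smaller arguments with zeros.

The posterior density of $(\Omega,\Theta_2)$ is thus proportional to
$$q=e^{-\mathcal L}\,(\det\Omega)^{\beta(N/2-m)}\,(\det Z)^\kappa\,\mathcal B_\mu\big(\beta^2N^2R_{1,y}ZR_{1,y}^*\big)\tag{5}$$
on the convex set $\{Z\succ0\}$, where
$$\begin{aligned}\mathcal L={}&\tfrac{\beta N}2\Big[\rho n+\operatorname{tr}\big((R_y-\rho I)\Omega\big)-2\operatorname{Re}\operatorname{tr}(R_{2,y}^*\Theta_2)+\operatorname{tr}(R_2\Theta_2\Omega^{-1}\Theta_2^*)\Big]\\&+\tfrac\beta2\operatorname{tr}\big(\Gamma(\Omega^{-1}-I)\big).\end{aligned}$$
The evidence $p(Y)$ is $\int q$ times an explicit constant.

### 3.2. Main Results

As is usual in log-concave sampling, we count operations on real numbers, including elementary functions and eigendecompositions.

**Theorem 1 (Polynomial-Time Bayesian Estimation)** Assume the prior (2) and $N\ge2m$. Let $\mu\ge n$ if $\mathbb F=\mathbb C$, and $\mu\ge n+1$ if $\mathbb F=\mathbb R$. Then $q$ is log-concave for all observations. Moreover, for $\varepsilon\in(0,1)$, a randomized algorithm using $\operatorname{poly}(m,\log K,1/\varepsilon)$ operations returns:

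1. a channel whose law is within TV $\varepsilon$ of the posterior;
2. with probability at least $1-\varepsilon$, the evidence $p(Y)$ within a factor $1\pm\varepsilon$;
3. with probability at least $1-\varepsilon$, an estimate whose posterior mean square error is at most $1+\varepsilon$ times the minimum.

**Remark 1 (Pilot Design)** The choice $R_x\propto C_u$ suggested in [1] gives $\mu=m$. For complex systems with $m\ge n$ and $N\ge2m$, it therefore makes the MMSE estimator under (2) accessible in polynomial time.

In the next two theorems, the statistics are rational, $N$ is written in binary, and only polynomially many digits of a sample are read.

**Theorem 2 (One More Output than Inputs)** Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Consider instances with $m=n-1$, $N\ge2m$, $R_x=I$ and $\Gamma=I$. It is NP-hard to find a channel whose likelihood is at least half the maximum. Unless NP = RP, no polynomial-time algorithm samples every such posterior within TV $1/2$.

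**Remark 2 (The BLS Condition)** Unless P = NP, no other efficient method can extend exact ML estimation for all data from $\mu\ge n$ to $\mu\ge n-1$.

**Theorem 3 (Real Square Systems)** Consider real instances with $m=n$, $N\ge2m$, $R_x=I$ and $\Gamma=I$. Unless NP = RP, no polynomial-time algorithm samples every such posterior within TV $1/2$.

**Remark 3 (Real versus Complex Signals)** For white pilots and $N\ge2m$, the worst-case picture is as follows.

| | $m=n-1$ | $m=n$ | $m\ge n+1$ |
|---|---|---|---|
| ML, either field | hard | convex | convex |
| Sampling, complex | hard | polynomial | polynomial |
| Sampling, real | hard | **hard** | polynomial |

Specially constructed functions that are easy to optimize and hard to sample are known [10]. Here the separation occurs in a standard estimation model. Its cause is the Jacobian exponent $\kappa=-1/2$, which does not affect maximization.

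**Remark 4 (Scope)** The hard instances use adversarial statistics and exponentially large $N$. The cost in Theorem 1 is polynomial in $\log N$, so both sides use the same notion of input size. We do not claim hardness for typical data or for the posterior mean alone, and we do not analyze rounding errors in Theorem 1.

## 4. PROOFS

### 4.1. Log-Concave Sampling with Approximate Evaluations

We use two known facts about a log-concave function on $\mathbb R^d$ that can be evaluated exactly.

* **(F1)** Suppose that a known ball of radius $r$ lies in the level set of probability $1/8$, and that the mean squared distance to its center is at most $R^2$. Then sampling within TV $\varepsilon$ and integration within relative error $\varepsilon$ take $\operatorname{poly}(d,\log(R/r),1/\varepsilon)$ operations [16], [17, Thms. 1.6–1.8].
* **(F2)** Suppose that the covariance is within a constant factor of $I$, and that the initial density is at most a constant times the target. Then the Metropolis ball walk reaches TV $\varepsilon$ in $\operatorname{poly}(d,1/\varepsilon)$ steps [18].

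Call a log-concave function $h$ *$B$-regular*, with $B\ge2$, if $h(x)\le e^{B-\|x\|/B}$ everywhere and $h\ge e^{-B}$ on a known ball of radius $1/B$.

**Lemma 1 (Approximate Evaluations)** Let $h$ be $B$-regular and computable in polynomially many operations. Let $he^\phi$ be log-concave, where $-J\le\phi\le0$ for an integer $J\ge1$. Suppose that $\phi$ can be estimated within $\eta$, with failure probability $\eta$, at a cost polynomial in $1/\eta$. Then $he^\phi$ can be sampled and integrated to accuracy $\varepsilon$, with failure probability $\varepsilon$, using $\operatorname{poly}(d,\log B,J,1/\varepsilon)$ operations and estimates of $\phi$, each with $1/\eta$ bounded by such a polynomial.

*Proof.* First take $\phi=0$. The ellipsoid method [19, Sec. 4.3] finds $x_1$ with $h(x_1)\ge e^{-\varepsilon}\sup h$. Shrink the known ball toward $x_1$ by the factor $\varepsilon/(2B)$. By log-concavity, $h\ge e^{-\varepsilon}h(x_1)$ on the new ball. Truncating $h$ at this height changes it by a factor of at most $e^{2\varepsilon}$ and puts the ball in every level set. The second moment is $\operatorname{poly}(B,d)$, so (F1) applies.

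In general, put $h_j=he^{j\phi/J}$ for $0\le j\le J$. These functions are log-concave, being geometric means of $h$ and $he^\phi$. Consecutive normalized densities are within a factor $e$ of each other, and hence so are their covariances.

Start with a polynomial-size pool of independent samples from $h_0$. At stage $j$, spend a fresh batch to estimate the covariance and the ratio
$$\frac{\int h_{j+1}}{\int h_j}=\mathbb E_j\,e^{\phi/J}\in[1/e,1].$$
Rescale by this covariance and move the remaining samples to $h_{j+1}$ by (F2). The product of the ratios gives the integral.

Estimating $\phi$ within $\eta$ changes each Metropolis decision with probability $O(\eta)$, and each ratio by a factor $1+O(\eta)$. The errors add over polynomially many steps, so a polynomially small $\eta$ suffices. ∎

### 4.2. The Bessel Factor

Define $\psi_\mu(A)=\log\mathcal B_\mu(A)-\operatorname{tr}A^{1/2}$.

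**Lemma 2 (Properties of $\mathcal B_\mu$)**

(a) The function $\log\mathcal B_\mu$ is concave and nondecreasing on the semidefinite cone.

(b) We have $-2\mu^2(1+\log(1+\|A\|))\le\psi_\mu(A)\le0$. If $(1-\delta)A\preceq A'\preceq(1+\delta)A$ with $0\le\delta\le1/2$, then $|\psi_\mu(A')-\psi_\mu(A)|\le2\mu^2\delta$.

(c) One can estimate $\psi_\mu(A)$ within $\eta$, with failure probability $\eta$, in $\operatorname{poly}(\mu,1/\eta)$ operations.

*Proof of (a).* Put $\alpha=2/\beta$. The zonal expansion [11] reads
$$\mathcal B_\mu(A)={}_0F_1^{(\alpha)}(\mu/\alpha;A/4)=\sum_\lambda b_\lambda(A).$$
The sum runs over partitions with at most $\mu$ parts. Each $b_\lambda$ is nonnegative and homogeneous of degree $|\lambda|$.

For an integer $L$, define
$$\mathcal I_L(A)=\int_{0<w_1<\dots<w_L}\prod_i e^{-\alpha w_i}\det\Big(w_iI_\mu+\frac A{4L}\Big)\prod_{i<j}(w_j-w_i)^{2\alpha}\,dw.$$
The Laguerre form of Kaneko's formula [13], [12, Ch. 13] states that
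$$\frac{\mathcal I_L(A)}{\mathcal I_L(0)}={}_1F_1^{(\alpha)}\Big(-L;\frac\mu\alpha;-\frac A{4L}\Big)=\sum_\lambda r_\lambda b_\lambda(A),$$
where
$$r_\lambda=\prod_{(i,j)\in\lambda}\Big(1+\frac{(i-1)/\alpha-(j-1)}L\Big).$$
If $\lambda_1>L$ then $r_\lambda=0$, and otherwise all factors are positive. In both cases $1-|\lambda|^2/L\le r_\lambda\le(1+\mu/L)^{|\lambda|}$.

Put $s=\operatorname{tr}A^{1/2}$, so that $|\operatorname{Re}\operatorname{tr}(A^{1/2}U)|\le s$. Then $\mathcal B_\mu(t^2A)\le e^{(t-1)s}\mathcal B_\mu(A)$ for $t\ge1$. Differentiating $\mathcal B_\mu(t^2A)$ twice at $t=1$ also gives $\sum_\lambda|\lambda|^2b_\lambda\le\frac12s^2\mathcal B_\mu(A)$. Therefore
$$1-\frac{s^2}{2L}\le\frac{\mathcal I_L(A)}{\mathcal I_L(0)\,\mathcal B_\mu(A)}\le e^{\mu s/(2L)}.\tag{6}$$

The integrand of $\mathcal I_L$ is nondecreasing in $A$ and jointly log-concave in $(w,A)$. Marginals of log-concave functions are log-concave [14], a fact applied to ordered eigenvalue densities in [15]. Letting $L\to\infty$ in (6) proves (a).

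*Proof of (b).* Let $s_1,\dots,s_\mu$ be the eigenvalues of $A^{1/2}$, in any order, and put $D=\operatorname{diag}(s_2,\dots,s_\mu)$. Conditioning on the first column $(o_1,y)$ of $U$ gives
$$\mathcal B_\mu(A)=\mathbb E\Big[e^{s_1t}\,\mathcal B_{\mu-1}\big(D(I-yy^*)D\big)\Big],\qquad t=\operatorname{Re}o_1,\tag{7}$$
with $\mathcal B_0=1$. Thus $\partial\log\mathcal B_\mu/\partial s_1$ is the mean of $t$ under the weight in (7), and it lies in $[0,1]$.

Let $\mathbb E'$ denote the mean under the weight $e^{s_1t}$ alone. By (a), the factor $\mathcal B_{\mu-1}$, averaged over the direction of $y$, is nondecreasing in $|o_1|$. So is the conditional mean of $t$ given $|o_1|$. Two nondecreasing functions of one variable are nonnegatively correlated, so the derivative is at least $\mathbb E't$.

Integration by parts on the sphere gives $s_1\mathbb E'(1-t^2)=(\beta\mu-1)\mathbb E't$. Hence
$$\mathbb E't=\mathbb E'\big[|t|\tanh(s_1|t|)\big]\ge\mathbb E't^2-\frac1{s_1}\ge1-\frac{\beta\mu}{s_1}.$$
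It follows that $-\min(1,2\mu/s_i)\le\partial\psi_\mu/\partial s_i\le0$ for every $i$. Both claims follow by integration, since $\psi_\mu(0)=0$ and ordered eigenvalues respect the semidefinite order.

*Proof of (c).* Let $s_1$ now be the largest $s_i$. If $s_1$ is below a fixed polynomial in $\mu/\eta$, then (6) is accurate for a polynomial $L$. We estimate $\mathcal I_L(A)$ and $\mathcal I_L(0)$ by Lemma 1 with $\phi=0$, using a ball around $w=(1,\dots,L)$.

Otherwise we apply Laplace's method to (7). We have
$$\operatorname{tr}D-\frac{y^*Dy}{1+\sqrt{1-\|y\|^2}}\le\operatorname{tr}\big[D(I-yy^*)D\big]^{1/2}\le\operatorname{tr}D-\frac{y^*Dy}2.$$
The left side is the trace of $D(I-yy^*)^{1/2}$, whose nuclear norm is the middle term. The right side is the tangent bound of a concave function.

Put $\xi=(\operatorname{Im}o_1,y)$, and divide the integrand of (7) by $e^{s_1}\mathcal B_{\mu-1}(D^2)$. On the cap $\{t>0,\ \|\xi\|\le s_1^{-1/3}\}$, the last display and (b) show that the result is
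$$\exp\Big(-\tfrac12s_1\|\xi\|^2-\tfrac12y^*Dy+O(\mu^2s_1^{-1/3})\Big).$$
Off the cap it is at most $\exp(-s_1^{1/3}/2)$, by (a). Once $s_1$ exceeds a suitable polynomial in $\mu/\eta$, Gaussian integration gives
$$\frac{\mathcal B_\mu(A)}{e^{s_1}\mathcal B_{\mu-1}(D^2)}=\big(1+O(\eta/\mu)\big)\frac{(2\pi)^{(\beta\mu-1)/2}}{\operatorname{area}(\mathbb S^{\beta\mu-1})}\,s_1^{-(\beta-1)/2}\prod_{j\ge2}(s_1+s_j)^{-\beta/2}.$$
This lowers $\mu$ by one, and we repeat it at most $\mu$ times. ∎

**Lemma 3 (Sampling the Frame)** If $\kappa\ge0$, the law (4) can be sampled within TV $\varepsilon$ in $\operatorname{poly}(\mu,\log(2+\|G\|),1/\varepsilon)$ operations.

*Proof.* By a singular value decomposition, take $G$ diagonal with entries $g_1,\dots,g_n$, and put $D=\operatorname{diag}(g_2,\dots,g_n)$. Let $y$ contain entries $2,\dots,n$ of the first column of $O$. Under the uniform law, its density is proportional to $(1-\|y\|^2)^\kappa$. Conditioning as in (7), its density under (4) is proportional to
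$$(1-\|y\|^2)^\kappa\;\mathcal B_{\mu-n+1}\big(g_1^2(1-\|y\|^2)\big)\;\mathcal B_{\mu-1}\big(D(I-yy^*)D\big).$$
This is log-concave on the unit ball by Lemma 2(a). It remains so if each $\mathcal B(A)$ is replaced by $\exp\operatorname{tr}A^{1/2}$, and that explicit function is $\operatorname{poly}(\mu,\|G\|)$-regular. Lemmas 1 and 2 therefore sample $y$.

The other entries of the column lie on a sphere in real dimension $2\kappa+2$. Their angle to the first axis has density proportional to $e^{g\cos\theta}\sin^{2\kappa}\theta$, where $g=g_1\sqrt{1-\|y\|^2}$, and the transverse direction is uniform.

This density is log-concave on $[0,\pi/2]$, so we draw $\theta$ there by Lemma 1 and toss a fair coin. On heads we keep $\theta$. On tails we accept $\pi-\theta$ with probability $e^{-2g\cos\theta}$, and otherwise restart.

Given the first column, the remaining columns follow a law of the form (4) in its orthogonal complement. The value of $\kappa$ is unchanged and $\|G\|$ does not increase, so we recurse. ∎

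### 4.3. Proof of Theorem 1

The assumptions make both determinant exponents in (5) nonnegative. The function $\mathcal L$ is convex, because $\Omega^{-1}$ and $\Theta_2\Omega^{-1}\Theta_2^*$ are matrix convex. The matrix $Z$ is matrix concave, while $\log\det$ and $\log\mathcal B_\mu$ are concave and nondecreasing. Hence $q$ is log-concave.

Write $q=he^\phi$ with $\phi=\psi_\mu(GG^*)$. The function $h$ is explicit, and it is log-concave for the same reasons. On its support, $\Omega$ and $\Theta_2$ have operator norm at most one and $\log h\le\operatorname{poly}(m,K)$. On the ball of radius $1/8$ around $(I/2,0)$ we have $\Omega\succeq\frac38I$ and $Z\succeq\frac18I$, so $\log h\ge-\operatorname{poly}(m,K)$ there. Thus $h$ is $\operatorname{poly}(m,K)$-regular.

By Lemma 2, $-\operatorname{poly}(m,\log K)\le\phi\le0$, and $\phi$ can be estimated efficiently. Lemma 1 now integrates $q$, which proves item 2, and samples $(\Omega,\Theta_2)$. Lemma 3 supplies $O$, which proves item 1.

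For item 3, let $\mathcal E$ be the minimum posterior mean square error. The error of any estimate $\hat H$ is $\mathcal E+\|\hat H-\mathbb E[H|Y]\|^2$. For the average of $\lceil2/\varepsilon^2\rceil$ independent exact samples, the second term has mean at most $\varepsilon^2\mathcal E/2$. It therefore exceeds $\varepsilon\mathcal E$ with probability at most $\varepsilon/2$. Using samples with total TV error $\varepsilon/2$ completes the proof. ∎

### 4.4. Encoding a Quadratic Form in the Likelihood

Both hardness results use one construction. Call statistics *admissible* if their joint sample covariance is positive definite. They then arise from actual data for every $N\ge m+n$. Below, "small enough" means at most $2^{-\operatorname{poly}}$ in the bit length of the quantities already chosen, so all parameters have polynomial length.

**Lemma 4 (Encoding)** Let $u_1,\dots,u_p\in\mathbb F^k$ and $\delta\in(0,1]$ be rational. Put $n=k+p$ and let $m\in\{n-1,n\}$. For a Hermitian $n\times n$ matrix $\Delta$ with leading $k\times k$ block $\Delta_{11}$, define
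$$Q(\Delta)=\|\Delta\|^2+\sum_i(u_i^*\Delta_{11}u_i)^2.$$
For every small enough power of two $\zeta$, one can compute in polynomial time rational admissible statistics with $R_x=I$, and a matrix $\bar S=\operatorname{diag}(I_k,\bar S_{22})$ with $\|\zeta^4\bar S_{22}-I\|\le\zeta$, with the following properties. Put $\tau=\zeta^{14}$. For $0\preceq T\prec I$, write $T=\tau S=\tau(\bar S+\Delta)$ and
$$\Phi(\Delta)=2\tau^{-2}\big[F(T)-F(\tau\bar S)\big].$$

(a) If $\|\Delta\|\le\zeta^{-1/4}$, then $Q-\delta\le\Phi\le(1+\delta)Q+\delta$. Moreover, $R_{x,y}(T-T^2)R_{x,y}^*$ lies between $1-\zeta$ and $1+\zeta$ times its value at $\Delta=0$.

(b) If $\|\Delta\|>\zeta^{-1/4}$, then $\Phi\ge\zeta^{-1/2}-\delta$.

*Proof.* Choose an integer $b\ge2$ with $2b^{-2}(\sum_i\|u_i\|^2)^2\le\delta$. Let $V$ have rows $b^{-i}u_i^*$, and put $s_i=2b^{4i}$ and $D=\operatorname{diag}(s_i)$. Set
$$W=[\zeta V\ \ \zeta^2I_p],\qquad\bar S_{22}=\zeta^{-4}(I-\zeta^2VV^*),$$
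so that $W\bar SW^*=I$. Define
$$R_{x,y}=\tau^{3/2}\zeta^{-4}\begin{bmatrix}DW\\0\end{bmatrix},\qquad R_y=2I+\tau(\bar S-\zeta^{-4}W^*DW).$$
These statistics are admissible, since $R_{x,y}$ is close to $0$ and $R_y$ is close to $2I$.

In this proof, $O(\cdot)$ hides factors $2^{\operatorname{poly}}$ that do not depend on $\zeta$. Let $\|\Delta\|\le\zeta^{-1/4}$, so that $\|S\|=O(\zeta^{-4})$. The last term of (3) equals $-2\tau^2\zeta^{-4}\operatorname{tr}[D(I+E)D]^{1/2}$, where
$$E=W\Delta W^*-\tau WS^2W^*=W\Delta W^*+O(\zeta^8)=\zeta^2V\Delta_{11}V^*+O(\zeta^{11/4}).$$
In particular $\|E\|=O(\zeta^{7/4})$, which proves the last claim in (a). Taylor's theorem gives
$$\operatorname{tr}[D(I+E)D]^{1/2}=\operatorname{tr}D+\tfrac12\operatorname{tr}(DE)-\tfrac14\sum_{i,j}\frac{s_is_j}{s_i+s_j}|E_{ij}|^2+O(\|E\|^3),$$
$$-\log\det(I-\tau S)=\tau\operatorname{tr}S+\tfrac12\tau^2\|S\|^2+O(\tau^2\zeta^2).$$
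The choice of $R_y$ cancels the terms linear in $\Delta$, leaving
$$\Phi(\Delta)=\|\Delta\|^2+\sum_{i,j}\frac{2b^{2i+2j}}{b^{4i}+b^{4j}}\,|u_i^*\Delta_{11}u_j|^2+O(\zeta^{1/2}).$$
The coefficient is $1$ for $i=j$ and at most $2b^{-2}$ otherwise. The terms with $i\ne j$ thus sum to at most $\delta\|\Delta\|^2$, which proves (a).

Finally, $\Phi$ is convex, vanishes at $0$, and is at least $\zeta^{-1/2}-\delta$ when $\|\Delta\|=\zeta^{-1/4}$. This proves (b). ∎

In case (a), the block $S_{22}$ is positive definite, and its Schur complement satisfies
$$\Sigma=I+\Delta_{11}-\Delta_{12}S_{22}^{-1}\Delta_{21},\qquad\|\Sigma-I-\Delta_{11}\|\le\zeta.\tag{8}$$

### 4.5. Proof of Theorem 2

We reduce from CLIQUE [21]. Take a graph on $k$ vertices with clique number $\omega\ge2$. Put $\gamma=\omega/(\omega-1)$ and $\delta=1/(20k^2)$. Let $\Pi$ keep the entries of a Hermitian matrix that correspond to edges and set the others to zero. The Motzkin–Straus theorem [20] gives
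$$\max_{\|x\|=1}\|\Pi(xx^*)\|^2=1-1/\omega=1/\gamma.$$

Take all vectors $e_a$, the vectors $e_a+e_b$ for non-edges $ab$, and, in the complex case, also $e_a+\mathrm ie_b$ for non-edges. Their quadratic forms vanish on the range of $\Pi$ and determine all other entries. Scaling by a polynomially large integer gives vectors $u_i$ with
$$Q(\Delta)\ge\|\Pi\Delta_{11}\|^2+\delta^{-1}\|\Delta_{11}-\Pi\Delta_{11}\|^2.$$
Apply Lemma 4 with $m=n-1$. By Section 2.1, ML estimation minimizes $\Phi$ over those $\Delta$ for which $S$ is singular.

Let $\Delta_{11}$ be $-1/(\omega-1)$ times the adjacency matrix of a maximum clique, with the other blocks of $\Delta$ zero. Then $S$ is singular and positive semidefinite, and $Q=\gamma$. Hence $\min\Phi\le\gamma+3\delta$.

Conversely, suppose that $S$ is singular. By Lemma 4(b), we may assume $\|\Delta\|\le\zeta^{-1/4}$. A unit null vector $x$ of $\Sigma$ satisfies $|x^*\Delta_{11}x|\ge1-\delta$ by (8). The Cauchy–Schwarz inequality then yields
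$$(1-\delta)^2\le(1/\gamma+\delta)\,Q(\Delta).$$
Since $\gamma\le2$, we obtain $\min\Phi\ge\gamma-9\delta$.

Consequently, any $H$ with $f(H)\le\min f+\delta\tau^2/2$ satisfies
$$2\tau^{-2}\big[f(H)-F(\tau\bar S)\big]\in[\gamma-9\delta,\gamma+4\delta].$$
These intervals are disjoint for different $\omega\le k$, so $H$ reveals $\omega$. If $N\ge4/(\delta\tau^2)$, every channel with at least half the maximum likelihood has this accuracy.

For sampling, note that a minimizer has $\|H\|\le1$, and that $f$ is $\operatorname{poly}(n)$-Lipschitz on $\|H\|\le2$. The set $\{f\le\min f+\delta\tau^2/4\}$ therefore has prior mass at least $2^{-\operatorname{poly}}$. It follows that
$$\Pr\big(f(H)>\min f+\delta\tau^2/2\ \big|\ Y\big)\le2^{\operatorname{poly}}e^{-\beta N\delta\tau^2/8},$$
which is below $0.1$ for some $N$ of polynomial length. An approximate sample thus reveals $\omega$ with probability at least $0.4$. The lower bound on $\Phi$ prevents any channel from indicating a larger clique number, so the error is one-sided. ∎

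### 4.6. Proof of Theorem 3

We use Lemma 4 to confine the posterior near a slice of a cube. The Jacobian then pushes its mass to the vertices.

**A volume bound.** Put $\nu=k(k+1)/2$. Let a real symmetric $k\times k$ matrix $\Sigma_0$ have $h$ eigenvalues at least $\theta$, and let $r\le\theta/2$. Then
$$\int_{\|\Sigma-\Sigma_0\|\le r,\ \Sigma\succ0}(\det\Sigma)^{-1/2}\,d\Sigma\le2^{O(k^2)}\,\theta^{-h/2}\,r^{\nu-(k-h)/2}.\tag{9}$$
For $h=0$, this holds for every $r$.

To prove (9), diagonalize $\Sigma_0$ with these $h$ eigenvalues first. The leading $h\times h$ minor of $\Sigma$ is at least $(\theta/2)^h$. Each later Cholesky pivot is $\Sigma_{jj}$ minus a function of the other entries of the leading $j\times j$ block. Integrate over $\Sigma_{kk},\dots,\Sigma_{h+1,h+1}$ in that order. Each integral contributes at most $2\sqrt{2r}$, and every other entry contributes at most $2r$.

**The instance.** We reduce from PARTITION [21]. Given positive integers $a_1,\dots,a_\ell$, the task is to find $z\in\{\pm1\}^\ell$ with $a^Tz=0$. A candidate can be verified, so it suffices to treat instances that have a solution $z^\star$.

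Put $t=2\ell+2$ and $k=2t\ell$. Split the $k$ indices into $\ell$ groups of $t$ pairs $\{c,c'\}$, and fix one pair $\{c_i,c_i'\}$ in each group. Let $A(z)$ be the symmetric matrix with entry $z_i$ at each pair of group $i$ and zeros elsewhere. The eigenvalues of $I+A(z)$ are $1\pm z_i$, each repeated $t$ times.

We use the following test vectors, divided by a common integer so that their norms are at most one:

* $e_c$, for every index $c$;
* $e_c+e_g$, for distinct indices that are not paired with each other;
* $e_c+e_{c'}+e_g-e_{g'}$, for two pairs in the same group;
* $\sum_i(a_ie_{c_i}+e_{c_i'})$.

All their quadratic forms vanish at $A(z^\star)$.

From now on, $C$ denotes factors $2^{\operatorname{poly}}$ depending only on the PARTITION instance. For any $\Delta$, put $z_i=(\Delta_{11})_{c_ic_i'}$. Reading the four families in order shows that
$$|u^T\Delta_{11}u|\le r\ \text{ for all test vectors }u\quad\Longrightarrow\quad\|\Delta_{11}-A(z)\|+|a^Tz|\le Cr.\tag{10}$$

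Choose a small enough power of four $\sigma$, and put $\Lambda=\log(1/\sigma)$. Apply Lemma 4 to the test vectors multiplied by $\sigma^{-1/2}$, with $m=n$, $\delta=1$ and $\zeta\le\sigma$. Take $N=4/\tau^2$.

By (3) and (5), the posterior density of $\Delta$ is proportional to
$$e^{-\Phi(\Delta)}\,(\zeta^{4p}\det S)^{-1/2}\,w(\Delta),\tag{11}$$
where $\psi^0$ is the value of $\psi_n(GG^T)$ at $\Delta=0$ and
$$w=e^{\psi_n(GG^T)-\psi^0}\,(\det\Omega)^{-n-1/2}\,e^{-\frac12\operatorname{tr}(\Omega^{-1}-I)}.$$
Lemma 2(b) gives $w\le\zeta^{-\operatorname{poly}(n)}$ everywhere. Together with Lemma 4(a), it gives $\frac12\le w\le2$ for $\|\Delta\|\le\zeta^{-1/4}$. On that set, (11) is therefore within a constant factor of $e^{-\Phi}(\det\Sigma)^{-1/2}$. All masses below refer to (11).

**Mass near a solution.** Let $\Delta_{11}$ be within $\sigma$ of $(1-3\sigma)A(z^\star)$, with the other blocks of norm at most one. Then $\Phi\le\operatorname{poly}(n)$. By (8), half the eigenvalues of $\Sigma$ lie in $[\sigma,5\sigma]$ and the others lie in $[1,2]$. The total mass is thus at least
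$$C^{-1}\sigma^{\nu-k/4}.\tag{12}$$

**Mass elsewhere.** Put $\theta=1/(4\sum_ia_i)$. We bound three regions. In the last two we use $\Phi\ge Q-1$, and the fact that $\Sigma$ is a translate of $\Delta_{11}$ when the other blocks are fixed.

1. Suppose $\|\Delta\|>\zeta^{-1/4}$. Since $0\prec S\prec\tau^{-1}I$, Lemma 4(b) and (9), applied in dimension $n$ with $h=0$, bound the mass by $\zeta^{-\operatorname{poly}(n)}\exp(-\zeta^{-1/2})$.

2. Suppose $\|\Delta\|\le\zeta^{-1/4}$ and $Q>\Lambda^2$. Then $e^{-Q}\le e^{-\Lambda^2/2}e^{-\|\Delta\|^2/2}$. Summing (9) with $h=0$ over dyadic radii bounds the mass by $Ce^{-\Lambda^2/2}$.

3. Suppose $\|\Delta\|\le\zeta^{-1/4}$, $Q\le\Lambda^2$, and $|z_i|\le1-\theta$ for some $i$. By (8) and (10), $\Sigma$ is within $C\Lambda\sigma$ of $I+A(z)$. Positivity then forces $|z_j|\le1+C\Lambda\sigma$ for all $j$. Cover these vectors $z$ by a $\sigma$-net of at most $C\sigma^{-\ell}$ of them. At each net point, $I+A(z)$ has at least $k/2+t$ eigenvalues not below $\theta$. Apply (9) with $r=C\Lambda\sigma$, and integrate the Gaussian factor in the other blocks. Since $t/2-\ell=1$, the mass is at most
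$$C\sigma^{-\ell}(\Lambda\sigma)^{\nu-k/4+t/2}\le C\Lambda^{\nu}\,\sigma^{\nu-k/4+1}.$$

Choosing first $\sigma$ and then $\zeta$ small enough makes the sum of these bounds less than one tenth of (12). With posterior probability at least $0.9$, we therefore have $|a^Tz|\le C\Lambda\sigma$ and $|z_i-\operatorname{sign}z_i|\le\theta$ for every $i$. In that event,
$$|a^T\operatorname{sign}z|\le C\Lambda\sigma+\tfrac14<1.$$
The left side is an integer, so $\operatorname{sign}z$ solves PARTITION.

The vector $z$ is read directly from $T=I-(I+H^TH)^{-1}$. A sampler within TV $1/2$ thus finds a solution with probability at least $0.4$, which implies NP = RP. ∎

## 5. CONCLUSIONS

This paper has located the worst-case thresholds for posterior sampling in the Gaussian linear model with noisy inputs. Under an input-isotropic Gaussian prior and $N\ge2m$, the BLS variables give polynomial-time sampling, evidence and MMSE estimation for $\mu\ge n$ in the complex case and $\mu\ge n+1$ in the real case. Sampling is NP-hard one step below either threshold, and ML estimation is NP-hard for $\mu=n-1$. The degrees of our polynomial bounds are high. Practical implementations, shorter training sequences, other priors, and sampling for typical data below the thresholds are left for future work.
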